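# Implicit capacity ascent in cosine-loss SSL with a cross-view predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive self-supervised learning (SSL) is usually run with the cosine loss, whose dynamics have been analyzed mostly for Gaussian data or through approximations. We give a global analysis for any positive definite distribution of pairs on a finite set of views. We assume an identity tangent kernel and compute the closed-form predictor DirectPred from the cross-view correlation of the normalized embeddings. Under these assumptions, the stop-gradient dynamics are exactly a Riemannian gradient ascent on the objective of maximum manifold capacity representations. From almost every initialization, training with $M$ output dimensions converges to within a factor $\sqrt{1-1/M}$ of the global optimum. Every direction of the limit has second moment at least $(1-1/M)^4\theta_M^2/M$, where $\theta_M\le1$ measures how much view-invariant signal the data contain beyond $M$ dimensions. Connected components of the augmentation graph above an explicit mass threshold become linearly separable. Under hard target updates with exact fitting, the same guarantees hold at Lyapunov-stable fixed points with nonzero mean targets, for any architecture. For the original single-view predictor, we determine the limiting spectrum as augmentations vanish, and show by example that the convergence theorem does not extend to general augmentations.

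## 1 Introduction

BYOL [1] and SimSiam [2] learn representations by predicting the embedding of one augmented view from that of another. A constant embedding minimizes their loss, but a predictor and a stop-gradient steer training away from it. The loss therefore does not tell us what these methods learn. Their updates are in general not even the Euclidean gradient of a function [3].

Tian et al. [4] made the problem tractable by setting a linear predictor to a power of the embedding correlation matrix, a method called DirectPred (see also [5]). For the Euclidean loss and linear predictors, there are now spectral descriptions of the learned features [6, 7]. Less is known about the cosine loss used in practice. Its gradients resemble those of other SSL methods [8], and Bao [9] analyzed it for isotropic Gaussian data in a high-dimensional limit. Halvagal, Laborieux and Zenke [10] derived the dynamics of DirectPred under an identity tangent kernel. From two limiting regimes with small augmentations, they argued that the cosine loss equalizes the eigenvalues of the representation, which they called implicit variance regularization. This leaves open whether training converges, what it optimizes, and what it learns when the augmentations are strong.

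Here we answer these questions in the identity-kernel model of [10], with one change to the algorithm. We compute the predictor from the correlation *between* the two normalized views. The dynamics then ascend the objective of maximum manifold capacity representations (MMCR) [11], a method that has neither a predictor nor a stop-gradient. For any positive definite pair distribution on finitely many views, we prove the following:

- Training converges from every full-rank initialization. From almost every initialization, the limit attains a fraction $\sqrt{1-1/M}$ of the optimal capacity.
- These limits obey explicit lower bounds on their alignment and on every eigenvalue. They also linearly separate every sufficiently heavy component of the augmentation graph.
- With hard target updates and exact fitting, capacity is nondecreasing for any architecture.
- For the original predictor without augmentations, the eigenvalues equalize from almost every initialization if and only if no sample carries more than a fraction $1/M$ of the total second moment.

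## 2 Variational analysis of the learning dynamics

We first write the stop-gradient dynamics as a preconditioned gradient flow and deduce convergence. We then derive one inequality that holds at every stable limit. The guarantees on optimality, variance and classification all follow from it.

### 2.1 Background and problem setup

**Views and augmentations.** Following HaoChen et al. [12], we index all possible augmented views by $i=1,\dots,n$. Let $A_{ij}$ be the probability of drawing the positive pair $(i,j)$, and let $\pi_i=\sum_jA_{ij}$. The *augmentation graph* joins $i$ and $j$ when $A_{ij}>0$. The two views are drawn independently from a common source, so $A$ is symmetric and positive semidefinite.

Throughout, we assume that $A$ is positive definite and that $n\ge M\ge2$. Any pair distribution becomes positive definite if the two views are made to coincide with an arbitrarily small probability. The explicit bounds in Theorems 2–4 do not degrade as the smallest eigenvalue of $A$ tends to zero.

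View $i$ has embedding $z_i\in\mathbb R^M\setminus\{0\}$. Let $U\in\mathbb R^{n\times M}$ have rows $u_i=z_i/\|z_i\|$, and let $\Omega$ be the manifold of such matrices that have rank $M$. The single-view and cross-view correlation matrices are

$$C=\sum_i\pi_iu_iu_i^\top,\qquad \Gamma=\sum_{i,j}A_{ij}u_iu_j^\top=U^\top AU .$$

Since $\operatorname{diag}(\pi)-A$ is a graph Laplacian, $0\preceq\Gamma\preceq C$. We have $\operatorname{tr}C=1$. The *alignment* $\operatorname{tr}\Gamma$ is the mean cosine similarity of a positive pair.

**Closed-form predictors.** With a linear predictor $P$ and the stop-gradient $\mathrm{SG}$, the cosine loss is

$$\mathcal L=-\sum_{i,j}A_{ij}\,\frac{(Pz_i)^\top\mathrm{SG}(u_j)}{\|Pz_i\|}.$$

No gradient flows through $P$. The original *single-view* predictor is $P=(\sum_i\pi_iz_iz_i^\top)^\alpha$, where $\alpha=1/2$ gives DirectPred [4] and $\alpha=1$ gives DirectCopy [5]. Except in Section 3.2, we use the *cross-view* predictor

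$$P=\Gamma^\alpha .$$

Other closed-form predictors that use both branches appear in [13].

**Representational dynamics.** As in [10], we let the embeddings follow their own gradients,

$$\dot z_i=-\eta_i\nabla_{z_i}\mathcal L, \tag{1}$$

with fixed rates $\eta_i>0$. Equal rates correspond to an identity tangent kernel, for example a linear layer on orthonormal features of the views. Put

$$y_i=\sum_jA_{ij}u_j,\qquad p_i=\frac{Pu_i}{\|Pu_i\|},\qquad \Pi_p=I-pp^\top .$$

Here $y_i/\pi_i$ is the mean target of view $i$. Then $-\nabla_{z_i}\mathcal L=P\Pi_{p_i}y_i/\|Pz_i\|$, which is orthogonal to $z_i$. Thus each $\|z_i\|$ is conserved, and

$$\dot u_i=c_i\,\frac{P\Pi_{p_i}y_i}{\|Pu_i\|},\qquad c_i=\frac{\eta_i}{\|z_i\|^2}. \tag{2}$$

**Manifold capacity.** The centroid of a source is the mean of its normalized embeddings over augmentations. MMCR maximizes the nuclear norm $\|\cdot\|_*$ of the matrix of centroids [11]. The centroids have correlation matrix $\Gamma$, so the population objective is

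$$\Psi(U)=\operatorname{tr}\Gamma^{1/2}=\|A^{1/2}U\|_* .$$

We call $\Psi$ the *capacity*. By Cauchy–Schwarz, $\Psi^2\le M\operatorname{tr}\Gamma\le M$. The capacity is the member $\alpha=1/2$ of the family

$$\Psi_\alpha=\frac{\operatorname{tr}\Gamma^{1-\alpha}}{2(1-\alpha)}\quad(\alpha\ne1),\qquad \Psi_1=\tfrac12\log\det\Gamma .$$

### 2.2 The cosine loss implicitly ascends a spectral objective

The normalization in Eq. (2) couples all eigenmodes. This coupling can be absorbed into a preconditioner.

**Lemma 1** (Cosine dynamics as a gradient flow). *For $\alpha>0$ and $P=\Gamma^\alpha$, Eq. (2) on $\Omega$ reads*

$$\dot u_i=K_i\nabla_{u_i}\Psi_\alpha,\qquad K_i=\frac{c_i}{\|Pu_i\|}\,P\Pi_{p_i}P .$$

*Each $K_i$ is positive semidefinite with kernel $\mathbb Ru_i$. Hence Eq. (2) is gradient ascent on $\Psi_\alpha$ for a Riemannian metric on $\Omega$.*

All proofs are in Appendix A. The factors of $P$ in $K_i$ correspond to the learning rate multipliers noted in [10].

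Call $U\in\Omega$ *stable* if it is a critical point of $\Psi_\alpha$ on $\Omega$ with negative semidefinite Hessian.

**Theorem 1** (Global convergence without loss of rank). *Let $\alpha>0$ and $P=\Gamma^\alpha$. For every $U(0)\in\Omega$, the solution of Eq. (1) exists for all $t\ge0$, the smallest eigenvalue of $\Gamma$ stays bounded away from zero, and $U(t)$ converges to a critical point of $\Psi_\alpha$ in $\Omega$. For Lebesgue-almost every initialization, the limit is stable.*

For $\alpha<1$ the objective stays finite when the rank drops, so monotonicity alone does not preserve the rank. The proof shows separately that every sufficiently small eigenvalue grows.

### 2.3 Stable representations are nearly optimal

In the rest of Section 2 we take $\alpha=1/2$. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $P=\Gamma^{1/2}$, so that $\Psi=\sum_m\lambda_m$.

**Lemma 2** (Structure of stable representations). *Let $U$ be stable.*

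*(a) There is a positive diagonal matrix $\Lambda$ with $AU=\Lambda UP$ and $\operatorname{tr}\Lambda=\Psi(U)$.*

*(b) Let $\mathcal N=\{v\in\mathbb R^n:U^\top Av=0\}$. For a unit vector $e\in\mathbb R^M$, put $D_e=\operatorname{diag}\big(1-(u_i^\top e)^2\big)$. Then every $v\in\mathcal N$ satisfies*

$$(v^\top AD_ev)^2\le(e^\top Pe)\,(v^\top Av)\,(v^\top\Lambda D_ev). \tag{3}$$

*(c) The matrix $B=\Lambda^{-1}A$ preserves the decomposition $\mathbb R^n=\operatorname{range}(U)\oplus\mathcal N$. Its eigenvalues on $\operatorname{range}(U)$ are the $\lambda_m$. Each of its eigenvalues $\kappa$ on $\mathcal N$ satisfies*

$$\sum_m(\kappa-\lambda_m)_+\le\kappa,\qquad\text{and hence}\qquad\kappa\le\frac{\Psi(U)}{M-1}. \tag{4}$$

The features are thus eigenfunctions of the augmentation graph with its degrees $\pi_i$ replaced by learned weights $\Lambda_{ii}$. The lemma does not say that they are the top $M$ eigenfunctions. However, Eq. (4) bounds their *total* shortfall by a single eigenvalue, and this gives a global guarantee.

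**Theorem 2** (Near-global optimality). *Let $\alpha=1/2$ and let $U$ be stable. For every $V\in\mathbb R^{n\times M}$ with unit rows,*

$$\Psi(U)\ge\sqrt{1-1/M}\;\Psi(V).$$

*In particular, this holds for the limit of Eq. (1) with $P=\Gamma^{1/2}$ from almost every initialization. It also holds for every local maximizer of $\Psi$ among matrices with unit rows.*

At $M=256$, the dimension used in [10], the ratio exceeds $0.998$ whatever the pair distribution. The last assertion is a landscape guarantee for MMCR itself.

Related bounds are known for quadratic objectives on products of spheres [14], with sharp constants for positive semidefinite costs [15]. We borrow from that literature the use of projected coordinate directions as test variations, and of Lagrange multipliers as a dual certificate. The nuclear norm is not quadratic, so those bounds do not apply directly.

### 2.4 Stable representations keep their variance and separate heavy components

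Any lower bound on the eigenvalues must depend on the data, which may contain little that is shared between views. We measure the available signal by

$$\theta_M=\sup_V\;\sum_{j>M}\gamma_j(V^\top AV)\in[0,1].$$

Here $V$ ranges over matrices with $n$ unit rows and any number of columns, and $\gamma_j$ is the $j$-th largest eigenvalue. In words, $\theta_M$ is the largest alignment an encoder can retain after its top $M$ modes are removed.

**Theorem 3** (Implicit variance regularization). *Let $\alpha=1/2$. Every stable representation satisfies*

$$C\succeq\Big(1-\frac1M\Big)^4\,\frac{\theta_M^2}{M}\,I,\qquad\operatorname{tr}\Gamma\ge\Big(1-\frac1M\Big)\theta_M .$$

Since $\operatorname{tr}C=1$, the best possible floor is $1/M$. Suppose, for example, that the views split into cells of mass at most $1/N$, and that a positive pair shares a cell with probability at least $1-\varepsilon$. The one-hot encoding of the cells gives $\theta_M\ge1-\varepsilon-M/N$. Every eigenvalue of $MC$ is then at least $1-O(\varepsilon+M/N+1/M)$, so the learned representation is nearly isotropic.

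We next turn to classification. Let $S$ be a connected component of the augmentation graph, with mass $\pi(S)$. Let $1=\tau_1>\tau_2\ge\cdots$ be the eigenvalues of $\operatorname{diag}(\pi)^{-1}A$ on $S$, with $\tau_j=0$ for $j>|S|$. Define

$$d(S)=\min_{r\ge1}\Big(r+\frac1{1-\tau_{r+1}}\Big).$$

This number is small when $S$ consists of a few well-connected subclusters, however weakly they are linked to each other.

**Theorem 4** (Linear separation of heavy components). *Let $\alpha=1/2$, and let $S$ be a connected component with*

$$\pi(S)>\frac{M}{(M-1)^2}\,d(S).$$

*For every stable representation there is $\beta\in\mathbb R^M$ such that $\beta^\top u_i>0$ for $i\in S$ and $\beta^\top u_i=0$ for $i\notin S$. For all pair distributions sufficiently close to $A$, every stable representation still separates $S$ from its complement by an affine hyperplane.*

If every class is such a component, Theorems 1 and 4 give zero linear probe error from almost every initialization.

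Theorem 4 places no further condition on the rest of the graph, which may have far more than $M$ components. In that case an ordinary spectral embedding can use all $M$ dimensions on components of negligible mass, because every component indicator has eigenvalue one. Theorem 4 shows that the cosine dynamics retain the heavy components.

## 3 Other training schemes

### 3.1 Hard target updates ascend the capacity for any architecture

Chen and He [2] interpreted SimSiam as an alternating algorithm, and that interpretation lets us drop the kernel assumption. In each round, freeze the target embeddings $U$ and the predictor $P=\Gamma^{1/2}$. Train the online network until it minimizes $\mathcal L$ over all possible embeddings, and then copy it to the target. Any network and optimizer that achieve this exact fit produce

$$u_i^+=\frac{P^{-1}y_i}{\|P^{-1}y_i\|}, \tag{5}$$

where $u_i^+$ is an arbitrary unit vector if $y_i=0$. This is the generalized power method [16] applied to the convex function $\Psi$.

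**Theorem 5** (Hard target updates). *Start Eq. (5) in $\Omega$. The capacity is nondecreasing, the iterates stay in a compact subset of $\Omega$, and every accumulation point is a critical point of $\Psi$. Every Lyapunov-stable fixed point with all $y_i\ne0$ is stable in the sense of Section 2.2, so Theorems 2–4 apply to it.*

### 3.2 The single-view predictor under weak augmentations

Finally, we return to the algorithm of [10], with $P=C_z^\alpha$ and $C_z=\sum_i\pi_iz_iz_i^\top$. The weights $w_i=\pi_i\|z_i\|^2$ are conserved, and we order them so that $w_1\ge\dots\ge w_n$. For $n>M$, define $\omega>w_M$ by

$$\sum_{m\le M}\max(w_m,\omega)=\sum_{i\le n}w_i .$$

**Theorem 6** (Limiting spectrum of the original algorithm). *Let $\alpha>0$, $n>M$ and $P=C_z^\alpha$. For almost every initialization of Eq. (1), the following hold.*

*(a) If $A=\operatorname{diag}(\pi)$, the embeddings converge and the eigenvalues of $C_z$ tend to $\max(w_m,\omega)$, $m=1,\dots,M$. These values are all equal if and only if $w_1\le\frac1M\sum_iw_i$.*

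*(b) For each $\delta>0$ there is $\varepsilon>0$, depending on the initialization, with the following property. If $A$ has marginal $\pi$ and $\|A-\operatorname{diag}(\pi)\|<\varepsilon$, the eigenvalues eventually stay within $\delta$ of these values.*

This confirms the equalization predicted in [10] and identifies its exact limit of validity as augmentations vanish. The limiting spectrum, and the variation that rules out the other critical points, come from the theory of frame potentials [17, 18]. Our contribution here is that the stop-gradient dynamics reach this spectrum.

For general augmentations, Theorem 1 is false for the single-view predictor.

**Proposition 1** (No full-rank equilibrium). *Let $n=M=2$, $\pi_1\ne\pi_2$, $A_{12}>0$ and $\|z_1\|=\|z_2\|$. For every $\alpha>0$, Eq. (1) with $P=C_z^\alpha$ has no equilibrium of rank two.*

**Table 1.** Summary of the dynamics. All rows assume a positive definite pair distribution.

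| Predictor | Training | Result |
|---|---|---|
| $\Gamma^\alpha$ | Eq. (1) | Ascends $\Psi_\alpha$ and converges from every full-rank start |
| $\Gamma^{1/2}$ | Eq. (1) | Theorems 2–4 hold from almost every start |
| $\Gamma^{1/2}$ | Eq. (5) | Theorems 2–4 hold at Lyapunov-stable fixed points with all $y_i\neq0$ |
| $C_z^\alpha$ | Eq. (1), no augmentations | Spectrum tends to $\max(w_m,\omega)$ from almost every start |
| $C_z^\alpha$ | Eq. (1), general augmentations | A full-rank equilibrium need not exist |

## 4 Discussion

With a cross-view predictor and an identity tangent kernel, cosine-loss DirectPred ascends the MMCR objective and, from almost every start, ends close to its global optimum. Implicit variance regularization then becomes a quantitative consequence of second-order stability. The argument needs no Gaussian assumption, no weak augmentations and no high-dimensional limit.

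The analysis has several limitations. The predictor is linear and set in closed form, and we do not treat moving-average targets or minibatch noise. Convergence from almost every initialization is proved for Eq. (1), without a rate. For general architectures, Theorem 5 requires exact fitting and does not assert that the iterates avoid saddles. The tolerance of Theorem 4 to edges between classes is not quantified. Lastly, we do not know whether the ratio in Theorem 2 is sharp, and we have not tested the cross-view predictor empirically.

## A Proofs

We regard $\Psi_\alpha$ as a real-analytic function on all $n\times M$ matrices of rank $M$. We write $\nabla\Psi_\alpha$ and $\mathrm d^2\Psi_\alpha$ for its Euclidean derivatives. A matrix $\xi$ is tangent to $\Omega$ at $U$ if its rows satisfy $\xi_i\perp u_i$. At a critical point, $\nabla_{u_i}\Psi_\alpha=\mu_iu_i$ for some scalars $\mu_i$. Expanding $(u_i+s\xi_i)/\|u_i+s\xi_i\|$ to second order gives

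$$\operatorname{Hess}(\xi)=\mathrm d^2\Psi_\alpha[\xi,\xi]-\sum_i\mu_i\|\xi_i\|^2. \tag{6}$$

### Proof of Lemma 1

We have $\mathrm d\Psi_\alpha=\frac12\operatorname{tr}(\Gamma^{-\alpha}\mathrm d\Gamma)=\operatorname{tr}(P^{-1}U^\top A\,\mathrm dU)$. Therefore

$$\nabla\Psi_\alpha=AUP^{-1},\qquad\nabla_{u_i}\Psi_\alpha=P^{-1}y_i. \tag{7}$$

Substituting $y_i=P\nabla_{u_i}\Psi_\alpha$ in Eq. (2) gives the formula. Next, $x^\top K_ix$ is a positive multiple of $\|\Pi_{p_i}Px\|^2$, which vanishes exactly when $x$ is parallel to $u_i$. So $K_i$ restricts to a positive definite operator on $u_i^\perp$. The inverses of these restrictions define the metric. ∎

### Proof of Theorem 1

**Small eigenvalues grow.** Let $a\in(0,1]$ be the smallest eigenvalue of $A$. Since the $i$-th entry of $Uu_i$ is one,

$$u_i^\top\Gamma u_i\ge a\|Uu_i\|^2\ge a .$$

If $\alpha\ge1/2$, Jensen's inequality gives $u_i^\top\Gamma^{2\alpha}u_i\ge a^{2\alpha}$. If $\alpha\le1/2$, then $\Gamma^{2\alpha}\succeq\Gamma$ because $\Gamma\preceq I$. In both cases,

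$$k\le\|Pu_i\|\le1,\qquad k=\min(a^\alpha,a^{1/2}).$$

Let $e$ be a unit eigenvector of $\Gamma$, with $Pe=\lambda e$, and put $h=Ue$. Then $e^\top y_i=(Ah)_i$, and Eq. (2) gives

$$e^\top\dot\Gamma e=2\lambda\sum_i\frac{c_i}{\|Pu_i\|}\left[(Ah)_i^2-\lambda h_i(Ah)_i\,\frac{p_i^\top y_i}{\|Pu_i\|}\right].$$

Using $\|y_i\|\le1$ and $\|h\|\le\|Ah\|/a$, we obtain

$$e^\top\dot\Gamma e\ge2\lambda\|Ah\|^2\Big(c_{\min}-\frac{\lambda\,c_{\max}}{ak^2}\Big). \tag{8}$$

This is positive whenever $0<\lambda<\lambda_0:=ak^2c_{\min}/c_{\max}$.

The right derivative of the smallest eigenvalue of $\Gamma$ is the minimum of $e^\top\dot\Gamma e$ over its unit eigenvectors. Hence this eigenvalue never falls below the smaller of its initial value and $\lambda_0^{1/\alpha}$. The solution stays in a compact subset of $\Omega$ and exists for all $t\ge0$.

**Convergence.** Łojasiewicz's theorem [19] states that a gradient trajectory of a real-analytic function, for a real-analytic metric, converges to a critical point if it stays in a compact set. It applies here by Lemma 1.

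**Avoidance of saddles.** We follow the argument of [21]. Fix the norms $\|z_i\|$. At a critical point, the linearization of the flow is $KH$, where $H$ is the Hessian operator and $K=\operatorname{diag}(K_i)$ is positive definite on the tangent space. The matrix $KH$ is similar to $K^{1/2}HK^{1/2}$. If the point is not stable, $KH$ thus has a positive eigenvalue, and the derivative of the time-one map has an eigenvalue larger than one.

By the center-stable manifold theorem [20, Theorem III.7], such a point has an open neighborhood in which all points whose forward orbit stays in the neighborhood lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover the critical points that are not stable. A trajectory converging to such a point therefore lies, at some integer time, on one of countably many null sets.

The time-one map is a local diffeomorphism, so preimages of null sets are null. The exceptional initial directions thus form a null set. Fubini's theorem over the norms completes the proof. ∎

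### Proof of Lemma 2

**First-order condition.** Put $\Lambda=\operatorname{diag}(\mu_i)$. By Eq. (7), criticality means $AU=\Lambda UP$. Also,

$$\operatorname{tr}\Lambda=\operatorname{tr}(U^\top\Lambda U)=\operatorname{tr}(\Gamma P^{-1})=\Psi(U).$$

The function $\Psi$ is convex. Applying Eq. (6) to a tangent vector supported on row $i$ therefore gives $\mu_i\ge0$.

**Part (b).** Write $A^{1/2}U=QP$ with $Q^\top Q=I$. For any $\xi$, decompose $A^{1/2}\xi=QX+R$ with $Q^\top R=0$. Then

$$(U+s\xi)^\top A(U+s\xi)=(P+sX)^\top(P+sX)+s^2R^\top R,$$

and consequently

$$\Psi(U+s\xi)=\|P+sX\|_*+\tfrac{s^2}2\operatorname{tr}(P^{-1}R^\top R)+O(s^3).$$

The first term is convex in $s$ and smooth near zero. So $\mathrm d^2\Psi[\xi,\xi]\ge\operatorname{tr}(P^{-1}R^\top R)$.

Let $0\ne v\in\mathcal N$. The unit vector $q=A^{1/2}v/\sqrt{v^\top Av}$ satisfies $Q^\top q=0$. Hence

$$g:=R^\top q=\frac{\xi^\top Av}{\sqrt{v^\top Av}},\qquad R^\top R\succeq gg^\top .$$

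By Cauchy–Schwarz,

$$\mathrm d^2\Psi[\xi,\xi]\ge g^\top P^{-1}g\ge\frac{(e^\top g)^2}{e^\top Pe}=\frac{(v^\top A\xi e)^2}{(e^\top Pe)(v^\top Av)} .$$

Choose the tangent vector with rows $\xi_i=v_i\Pi_{u_i}e$. It satisfies $\xi e=D_ev$ and $\sum_i\mu_i\|\xi_i\|^2=v^\top\Lambda D_ev$. Now $\operatorname{Hess}(\xi)\le0$ yields Eq. (3).

**Positivity of $\Lambda$.** Suppose $\mu_i=0$. Then $y_i=0$, so the $i$-th coordinate vector lies in $\mathcal N$. Take it as $v$, and take $e\perp u_i$. Eq. (3) becomes $A_{ii}^2\le0$, contradicting positive definiteness. This completes (a).

**Part (c).** The matrix $B$ is self-adjoint and positive definite for the inner product $v^\top\Lambda v'$, and $BU=UP$. Since $U^\top A=PU^\top\Lambda$, the space $\mathcal N$ is the orthogonal complement of $\operatorname{range}(U)$ for this inner product. This proves the first two claims.

Let $e_1,\dots,e_M$ be an orthonormal eigenbasis of $P$. Let $v\in\mathcal N$ satisfy $Av=\kappa\Lambda v$ and $v^\top\Lambda v=1$. The numbers $d_m=v^\top\Lambda D_{e_m}v$ lie in $[0,1]$. Because the $u_i$ are unit vectors, $\sum_m(1-d_m)=1$.

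Eq. (3) reads $\kappa^2d_m^2\le\lambda_m\kappa d_m$, which gives $\kappa d_m\le\lambda_m$. Thus $(\kappa-\lambda_m)_+\le\kappa(1-d_m)$, and summing over $m$ proves the first inequality in Eq. (4). Dropping the positive parts gives $M\kappa-\Psi(U)\le\kappa$, which is the second. ∎

### Proof of Theorem 2

Let $b$ be the largest eigenvalue of $B$ on $\mathcal N$, with $b=0$ if $\mathcal N=\{0\}$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be all the eigenvalues of $B$. By Lemma 2(c), $\kappa_m\le\max(\lambda_m,b)$ for $m\le M$. Eq. (4) then gives

$$\sum_{m\le M}\kappa_m\le\Psi(U)+\sum_m(b-\lambda_m)_+\le\Psi(U)+b\le\frac M{M-1}\Psi(U).$$

Given $V$, write $\Lambda^{1/2}V=OY$, where $O\in\mathbb R^{n\times M}$ has orthonormal columns. The rows of $V$ are unit vectors, so $\|Y\|_F^2=\operatorname{tr}\Lambda=\Psi(U)$. The matrix $\Lambda^{-1/2}A\Lambda^{-1/2}$ has eigenvalues $\kappa_m$. Hölder's inequality for Schatten norms and Ky Fan's maximum principle now give

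$$\Psi(V)^2=\|A^{1/2}\Lambda^{-1/2}OY\|_*^2\le\|A^{1/2}\Lambda^{-1/2}O\|_F^2\,\|Y\|_F^2\le\frac M{M-1}\Psi(U)^2 .$$

The statement about Eq. (1) follows from Theorem 1.

A local maximizer of full rank is stable, so it remains to exclude local maximizers of lower rank. If $U$ has rank less than $M$, choose a unit vector $e$ with $Ue=0$ and a vector $v\ne0$ with $U^\top Av=0$. The matrices $A^{1/2}U$ and $A^{1/2}ve^\top$ have orthogonal row spaces and orthogonal column spaces. Therefore

$$\Psi(U+sve^\top)=\Psi(U)+|s|\sqrt{v^\top Av}.$$

Normalizing the rows changes this value by $O(s^2)$. So $U$ is not a local maximizer. ∎

### Proof of Theorem 3

Fix $V$ with unit rows. The space $\{t:Vt\in\mathcal N\}$ has codimension at most $M$. Choose an orthonormal basis $(t_j)$ of it, and put

$$v_j=Vt_j,\qquad\sigma=\sum_jv_j^\top Av_j .$$

By Ky Fan's principle, $\sum_{j>M}\gamma_j(V^\top AV)\le\sigma\le1$. It therefore suffices to prove both bounds with $\sigma$ in place of $\theta_M$, and we may assume $\sigma>0$.

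Since the rows of $V$ are unit vectors, $|\sum_jv_j(i)v_j(l)|\le1$ for all $i,l$. In particular, $\sum_jv_j^\top\Lambda v_j\le\operatorname{tr}\Lambda=\Psi(U)$.

**Alignment.** By Eq. (4),

$$\sigma\le\frac{\Psi(U)}{M-1}\sum_jv_j^\top\Lambda v_j\le\frac{\Psi(U)^2}{M-1}\le\frac M{M-1}\operatorname{tr}\Gamma .$$

**Variance.** Let $e$ be a unit vector, and put $x=\sqrt{M\,e^\top Ce}$. On the one hand,

$$\sum_jv_j^\top AD_ev_j=\sigma-\sum_{i,l}A_{il}(u_i^\top e)^2\sum_jv_j(i)v_j(l)\ge\sigma-\frac{x^2}M .$$

On the other hand, $e^\top Pe\le\sqrt{e^\top\Gamma e}\le x/\sqrt M$ and $\Psi(U)\le\sqrt M$. Eq. (3) and Cauchy–Schwarz over $j$ give

$$\sum_jv_j^\top AD_ev_j\le\sqrt{(e^\top Pe)\,\sigma\,\Psi(U)}\le\sqrt{x\sigma}.$$

If $x<\sigma$, then $x^2\le\sigma$, and the two displays yield $\sigma(1-1/M)\le\sqrt{x\sigma}$. Hence $x\ge(1-1/M)^2\sigma$. This also holds trivially if $x\ge\sigma$. Squaring proves the bound. ∎

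### Proof of Theorem 4

The matrix $B$ is block diagonal with respect to $S$ and its complement. Its block on $S$ is nonnegative and irreducible. By the Perron–Frobenius theorem, the largest eigenvalue $\kappa$ of this block has an eigenvector $\varphi$ that is positive on $S$. Extend $\varphi$ by zero. If $\varphi=U\beta$ for some $\beta$, the first claim holds.

Suppose instead that $\varphi\notin\operatorname{range}(U)$. Its component in $\mathcal N$ is then an eigenvector with eigenvalue $\kappa$. So Eq. (4) holds for $\kappa$, and $\kappa^2\le M/(M-1)^2$. We show that this forces $\pi(S)\le\kappa^2d(S)$, contradicting the hypothesis.

**The features are almost aligned on $S$.** Let $g_m$ equal $Ue_m$ on $S$ and zero elsewhere. Then $Bg_m=\lambda_mg_m$, so $g_m=0$ unless $m\in J:=\{m:\lambda_m\le\kappa\}$. For $m\in J$, the identity $U^\top\Lambda U=P$ gives $g_m^\top\Lambda g_m\le\lambda_m\le\kappa$. Moreover, $\sum_mg_m^\top\Lambda g_m=\mathbf 1_S^\top\Lambda\mathbf 1_S$. Hence

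$$a_S:=\sum_{i,l\in S}A_{il}u_i^\top u_l=\sum_{m\in J}\lambda_m\,g_m^\top\Lambda g_m\ge\kappa\,\mathbf 1_S^\top\Lambda\mathbf 1_S-\kappa\sum_{m\in J}(\kappa-\lambda_m).$$

The Rayleigh principle gives $\kappa\,\mathbf 1_S^\top\Lambda\mathbf 1_S\ge\mathbf 1_S^\top A\mathbf 1_S=\pi(S)$. Together with Eq. (4), this yields

$$\pi(S)-a_S\le\kappa^2. \tag{9}$$

**Each graph mode carries little mass.** Let $\psi_j$ be eigenfunctions on $S$ for the eigenvalues $\tau_j$, orthonormal for the weights $\pi_i$. For $i\in S$, expand $u_i=\sum_j\psi_j(i)f_j$. The coefficients $f_j$ lie in $\operatorname{span}\{e_m:m\in J\}$, and

$$\pi(S)=\sum_j\|f_j\|^2,\qquad a_S=\sum_j\tau_j\|f_j\|^2,\qquad\sum_j\tau_jf_jf_j^\top\preceq\Gamma .$$

On this span, $\Gamma\preceq\kappa^2I$. Testing the last inequality on $f_j$ therefore gives $\tau_j\|f_j\|^2\le\kappa^2$.

Fix $r\ge1$. We obtain

$$\|f_j\|^2\le\kappa^2+(1-\tau_j)\|f_j\|^2\quad(j\le r),\qquad\|f_j\|^2\le\frac{(1-\tau_j)\|f_j\|^2}{1-\tau_{r+1}}\quad(j>r).$$

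Summing over $j$ and using Eq. (9) gives $\pi(S)\le\kappa^2\big(r+1/(1-\tau_{r+1})\big)$. Minimizing over $r$ gives the contradiction.

**Perturbations.** Suppose the last claim fails. Then there are pair distributions $A^{(\ell)}\to A$ with stable representations $U^{(\ell)}$ that do not separate $S$.

At a critical point, $\dot\Gamma=0$. Eq. (8) with all $c_i=1$ then shows that every eigenvalue of $P$ is at least the square of the smallest eigenvalue of $A^{(\ell)}$. A subsequence of $U^{(\ell)}$ therefore converges to some $U\in\Omega$, which is stable for $A$ by continuity.

By the first claim, an affine hyperplane separates $S$ in $U$ with positive margin. It also separates $S$ in $U^{(\ell)}$ for large $\ell$ in the subsequence, a contradiction. ∎

### Proof of Theorem 5

Put $\nu_i=\|\nabla_{u_i}\Psi(U)\|$. With $A^{1/2}U=QP$ as above, Eqs. (5) and (7) give

$$\operatorname{diag}(\nu)\,U^+=\nabla\Psi(U)=A^{1/2}Q .$$

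It follows that $\nu_i^2\le A_{ii}\le1$, and so $(U^+)^\top U^+\succeq Q^\top AQ\succeq aI$, where $a$ is the smallest eigenvalue of $A$. All iterates thus lie in a compact subset of $\Omega$.

By convexity,

$$\Psi(U^+)-\Psi(U)\ge\langle\nabla\Psi(U),U^+-U\rangle=\sum_i\big(\nu_i-u_i^\top\nabla_{u_i}\Psi(U)\big)\ge0 .$$

Since $\Psi$ is bounded, the last sum tends to zero along the iterates. It is continuous on $\Omega$, so it vanishes at every accumulation point. There each $\nabla_{u_i}\Psi$ is parallel to $u_i$, and the point is critical.

At a fixed point with all $y_i\ne0$, the update is smooth and $\mu_i=\nu_i>0$. Its derivative on the tangent space is $I+\Lambda^{-1}H$, where $H$ is the Hessian operator of Eq. (6). If $H$ has a positive eigenvalue, this derivative has an eigenvalue larger than one, and the fixed point is not Lyapunov stable. ∎

### Proof of Theorem 6

**Reduction to Theorem 1.** Eq. (2) is unchanged when $P$ is multiplied by a positive constant. We may therefore rescale the weights so that $\sum_iw_i=1$. Then $C_z=U^\top\tilde AU$ with $\tilde A=\operatorname{diag}(w)$.

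If $A=\operatorname{diag}(\pi)$, then $y_i=(\pi_i/w_i)(\tilde AU)_i$. The dynamics are thus the cross-view dynamics for $\tilde A$, with rates $c_i\pi_i/w_i$. By the proof of Theorem 1, for every choice of norms and almost all initial directions, they converge to a stable point of $\Psi_\alpha$ for $\tilde A$.

**Part (a).** At a critical point, $w_iP^{-1}u_i=\mu_iu_i$, so each $u_i$ lies in an eigenspace of $C_z$. Let $E$ be an eigenspace with eigenvalue $\gamma_E$, and let $I_E=\{i:u_i\in E\}$. Then $\mu_i=w_i\gamma_E^{-\alpha}$ for $i\in I_E$, and

$$\sum_{i\in I_E}w_iu_iu_i^\top=\gamma_E\,\mathrm{Id}_E. \tag{10}$$

Let $\omega'$ be the smallest eigenvalue of $C_z$, with unit eigenvector $e$. Suppose $\gamma_E>\omega'$ and $|I_E|>\dim E$. Choose $v\ne0$ supported on $I_E$ with $\sum_iw_iv_iu_i=0$. The matrix $\xi=ve^\top$ is tangent, and moving from $U$ to $U+s\xi$ adds exactly $s^2(\sum_iw_iv_i^2)\,ee^\top$ to $U^\top\tilde AU$. By Eq. (6),

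$$\operatorname{Hess}(\xi)=\big((\omega')^{-\alpha}-\gamma_E^{-\alpha}\big)\sum_iw_iv_i^2>0 .$$

At a stable point, then, $|I_E|=\dim E$ whenever $\gamma_E>\omega'$. In that case Eq. (10) says that the vectors $\sqrt{w_i/\gamma_E}\,u_i$ form an orthonormal basis of $E$. Hence $w_i=\gamma_E$ on $I_E$. In the bottom eigenspace, $w_i\le u_i^\top C_zu_i=\omega'$.

So the eigenvalues above $\omega'$ are exactly the weights above $\omega'$, and the spectrum is $\max(w_m,\omega')$. Taking the trace gives $\omega'=\omega$. These values are all equal exactly when $w_1\le\omega$, which is equivalent to $w_1\le\frac1M\sum_iw_i$.

**Part (b).** Keep the norms fixed and keep $\Psi_\alpha$ defined by $\tilde A$. By (a), all stable points have the same spectrum $s^*$, and so the same value $\Psi^*$. Almost every trajectory ascends to $\Psi^*$. By continuity, $\Psi^*$ is the maximum on $\Omega$. Maximizers are stable, so they are exactly the points with spectrum $s^*$. Taking traces in Eq. (10) shows that there are finitely many critical values.

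We may assume $\delta<\omega$. The set $\mathcal O$ of points whose spectrum is within distance $\delta$ of $s^*$ is then a compact subset of $\Omega$. Choose a noncritical value $\ell<\Psi^*$ that exceeds $\Psi_\alpha$ at all points at distance exactly $\delta$. The boundary of $\mathcal R=\mathcal O\cap\{\Psi_\alpha\ge\ell\}$ lies in $\{\Psi_\alpha=\ell\}$. On this boundary, the unperturbed flow increases $\Psi_\alpha$ at a rate bounded away from zero.

Replacing $\operatorname{diag}(\pi)$ by $A$ keeps the norms conserved and changes the vector field by $O(\varepsilon)$, uniformly on compact subsets of $\Omega$. For small $\varepsilon$, the set $\mathcal R$ is therefore forward invariant. The unperturbed trajectory enters the interior of $\mathcal R$ in finite time. By continuous dependence, so does the perturbed one when $\varepsilon$ is small enough. ∎

### Proof of Proposition 1

At a full-rank equilibrium, each $y_i$ is parallel to $Pu_i$. So $AU=\Lambda UP$ for some diagonal $\Lambda$. The matrix $\Gamma=(U^\top\Lambda U)P$ is a symmetric product of two symmetric matrices, so it commutes with $P$. Since the two norms are equal, $P$ is a multiple of $C^\alpha$, and $\Gamma$ commutes with $C$.

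Put $D=\operatorname{diag}(\pi)$ and $G=UU^\top$. As $U$ is invertible, $\Gamma C=C\Gamma$ means $AGD=DGA$. With $L=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, we have $A=D-A_{12}L$ and $LG=GL=(1-u_1^\top u_2)L$. Therefore

$$A_{12}\,(1-u_1^\top u_2)\,(LD-DL)=0 .$$

Since $A_{12}>0$ and $\pi_1\ne\pi_2$, this forces $u_1=u_2$, contradicting full rank. ∎
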